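\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\FB}{\Pi^{\circ}}

\begin{document}

\title{Spectrum Reservation under Two-Sided Uncertainty: A Risk-Bearing Database Can Approach Half of the First-Best Network Profit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectrum database brokers leases between licensees and white space devices (WSDs). When supply and demand are both uncertain, each side's payoff depends on what the other side privately knows and does. We determine what fraction of the first-best network profit a contract can guarantee in this market without a subsidy. We assume risk-neutral parties, independent types, bounded continuous payoffs that add across leases, and downward-closed constraints. A party with hidden actions may hold at most one lease.

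If the database only has to break even on average, every fraction below $1/2$ is attainable with Bayesian incentive compatibility and interim individual rationality, and no fraction above $1/2$ can be guaranteed. The contract pays each party a bounded multiple of an unbiased estimate of its partner's payoff. The partner's own statement of its realized payoff is a sufficient estimate. This extends the recent half-efficiency theorems for private values to adverse selection and moral hazard on both sides.

The allocation of risk is decisive. In a three-type market where only usage is observed, all prepaid contracts yield zero network profit, as do all contracts under which the database never loses money. If an attributable log of supply and usage is available, the guarantee of $1/2$ can be approached with no risk to the database.
\end{abstract}

\begin{IEEEkeywords}
Spectrum reservation, contract theory, gains from trade, interdependent values, moral hazard
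\end{IEEEkeywords}

\section{Introduction}

\subsection{Background and Motivations}

A geo-location database can act as a broker that reserves idle spectrum from licensees on behalf of WSDs. Reservations are made before demand is known, so somebody must carry the risk of a mismatch. Luo, Gao and Huang \cite{lgh} studied this problem for a WSD with a private demand forecast and a reliable supply of known cost. They found that both the database and the network earn more when the database carries the risk.

Supply is not reliable in bands shared with radar and other incumbents. Luo \emph{et al.} close their paper by asking for a treatment of two-sided uncertainty that includes the licensee, the database and the WSDs. We answer the efficiency side of that question.

\subsection{Market Model and Problem}

A strategic licensee with uncertain supply creates three obstacles.

\emph{(i) Private valuations.} Each side wants to misstate what a lease is worth to it. In general, this alone rules out efficiency without a subsidy \cite{ms}.

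\emph{(ii) Adverse selection.} The licensee knows how reliable its channel is, which matters to the WSD. The WSD knows how heavily it will transmit, which matters to the licensee. Information of this kind can close a market entirely \cite{akerlof}.

\emph{(iii) Moral hazard.} After signing, the licensee can recall channels strategically, and the WSD can pad or suppress its traffic.

Our benchmark is the integrated (first-best) network profit, as in \cite{lgh}. We ask:
\begin{itemize}
\item \emph{How much of this profit can a database that breaks even guarantee, and who has to bear the risk?}
\end{itemize}

\subsection{Results and Contributions}

Under obstacle (i) alone, the answer was recently shown to be one half \cite{lqrw,bcwwx}. We show that obstacles (ii) and (iii) cost nothing further in the worst case, provided that the database bears risk. Table~\ref{tab:key} lists the results. All of them are stated under Assumption~\ref{as:market}.

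\begin{itemize}
\item \emph{A tight guarantee.} Suppose each party's payoff can be estimated after the lease, by metering or by asking that party. Then a risk-bearing database can obtain any fraction below $1/2$ of the benchmark. A lease's payoffs may depend on the types and actions of its two parties in any continuous way. No monotonicity, hazard-rate or rank condition is needed.

\item \emph{Bounded stakes.} The contingent payments are linear. Their slopes are bounded in terms of the additive accuracy alone, whatever the number of types or actions. This lets us cover continuous type distributions.

\item \emph{The role of risk bearing.} If contracts are prepaid, or if only usage is observed and the database can never lose money, all gains from trade can be lost. A log that attributes each event to one side removes the need for the database to bear risk.
\end{itemize}

\begin{table}[t]
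\centering
\caption{Worst-Case Ratio of the Supremal Feasible Network Profit to the Integrated Profit}
\label{tab:key}
\footnotesize
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Scheme} & \textbf{Payments use} & \textbf{Ratio} & \textbf{Result}\\
\hline\hline
I: Prepaid & Reports only & $0$ & Thm.~\ref{th:zero}\\
\hline
II: Pass-through & Usage & $0$ & Thm.~\ref{th:zero}\\
\hline
II: Pass-through & Attributable log & $1/2$ & Thm.~\ref{th:log}\\
\hline
III: DB-bearing-risk & Payoff estimates & $1/2$ & Thm.~\ref{th:main}\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:int} give the model and the benchmark. Sections~\ref{sec:zero} and~\ref{sec:main} contain the negative and positive results, Section~\ref{sec:num} works through an example, and Section~\ref{sec:concl} concludes. Proofs are in the Appendix.

\section{Related Work}\label{sec:related}

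Reservation contracts with a private demand forecast were analyzed by \"Ozer and Wei \cite{ow} for supply chains and by Luo \emph{et al.} \cite{lgh} for spectrum. In both papers only the buyer has private information.

For bilateral trade with independent private values, Deng \emph{et al.} \cite{dmsw} obtained the first constant fraction of the first-best gains from trade. Liu \emph{et al.} \cite{lqrw} proved that the exact fraction is $1/2$. Bei \emph{et al.} \cite{blwz} and Liu, Qin and Wang \cite{lqw} extended this to matching markets. The closest result to ours is that of Bergemann \emph{et al.} \cite{bcwwx}, who prove the $1/2$ guarantee for multidimensional additive types under downward-closed constraints. These theorems assume private values and have no hidden actions. Dobzinski \emph{et al.} \cite{degst} allow interdependent values, but study total welfare without contingent payments.

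Paying one agent according to another's report of its realized payoff is Mezzetti's idea \cite{mezzetti}. His mechanism is efficient, but voluntary participation can require a subsidy. Ex post signals can also remove information rents altogether when they distinguish the types well enough \cite{rs}. We make no such assumption. Holmstr\"om \cite{holmstrom} showed the value of a third party who breaks the budget in a team, and Theorem~\ref{th:zero} is an adverse-selection counterpart of his observation. Our contracts use confidential recommendations as in \cite{myerson,ro}. The rebalancing in Theorem~\ref{th:log} is that of Athey and Segal \cite{athey}.

Our main proof bounds every dual solution from below, as in \cite{bcwwx}. It reads the multipliers as flows \cite{cdw} and applies a random contraction of types in the spirit of \cite{blwz}. We claim no novelty for that strategy. The new difficulty is that a deviation changes the \emph{partner's} payoff. Lemma~\ref{le:dual} shows that linear contingent payments penalize this effect in the dual, and Lemma~\ref{le:calc} shows that a bounded penalty is enough.

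\section{System Model}\label{sec:model}

\subsection{System Overview}

There are finitely many WSDs and licensees, called \emph{parties}, and a finite set of possible \emph{leases}. A lease $e$ names one WSD, one licensee, and physical terms such as bandwidth and power. When $e$ is understood, we write $b$ for its WSD (the buyer) and $s$ for its licensee (the seller).

A family $\mathcal X$ lists the sets of leases that can be signed together. It is \emph{downward closed}: every subset of a member is a member. This covers capacity limits, interference constraints, and the choice of one reservation size from a menu. Let $K$ be the largest size of a set in $\mathcal X$.

\subsection{Information Asymmetry and Hidden Actions}

Party $i$ has a private \emph{type} $\theta_i\in\Theta_i$ with known prior $f_i$. For each lease $e$ that it holds, it privately chooses a \emph{plan} $a_{ie}$ from a finite set. We call $(\theta_i,a_{ie})$ its \emph{state}. Its expected payoff from the lease, relative to not signing, is
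\[
w_{ie}\big((\theta_b,a_{be}),(\theta_s,a_{se})\big).
\]
The surplus of the lease is $w_e=w_{be}+w_{se}$.

\begin{assumption}[Market]\label{as:market}
(a) Types are independent, and each $\Theta_i$ is a compact metric space.
(b) Each $w_{ie}$ is continuous in the types, and $|w_{ie}|\le H$. A party maximizes the expected sum of its lease payoffs and net receipts.
(c) A party that has more than one plan for some lease appears in at most one lease of each set in $\mathcal X$.
\end{assumption}

When $\Theta_i$ is finite, we delete types of probability zero. Part (c) is no restriction when one WSD and one licensee choose one lease from a menu.

\subsection{Demand and Supply Stochasticity}\label{sec:stoch}

The two-sided version of \cite{lgh} fits the model as follows. A lease reserves $k$ channels for $T$ access periods. In period $t$ the licensee makes $A_t\le k$ channels available, and the WSD uses $Y_t\le A_t$ of them. With scheduled demand $\xi$, bursty demand $\varepsilon_t$ and retail prices $r_1>r_2$, the WSD earns
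\[
\textstyle\sum_t\big[r_1\min\{Y_t,\xi\}+r_2\min\{\varepsilon_t,(Y_t-\xi)^+\}\big],
\]
less any penalty for unserved subscribers. The licensee has opportunity and interference costs, which depend on its own random activity and on $(A_t,Y_t)_t$.

The WSD's type may include $\xi$, its prices and the law of its demand. The licensee's type may include its costs and the law of its activity. A plan is a complete rule for choosing $A_t$ or $Y_t$ from what the party has seen. With finitely many demand and activity levels, there are finitely many plans.

\subsection{Contracts and Risk-Bearing Schemes}

An \emph{assignment} $o=(X,a)$ consists of a set $X\in\mathcal X$ and a plan for each party of each lease in $X$. The database commits to a \emph{contract} with three steps.
\begin{enumerate}
\item The parties report their types in confidence.
\item The database draws an assignment with probability $x(o\,|\,\theta)$, where $\theta$ is the report profile. Each party learns only its own leases and recommended plans.
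\item The parties choose their actual plans, the leases run, and payments are settled.
\end{enumerate}

\begin{definition}[Feasible Contract]
A contract is feasible if it has the following properties.
\begin{itemize}
\item \emph{Incentive compatibility (IC):} reporting truthfully and then obeying is a Bayes--Nash equilibrium. A deviation may combine a false report with disobedience.
\item \emph{Individual rationality (IR):} each type has expected utility $U_i(\theta_i)\ge0$.
\item \emph{No subsidy:} the database has nonnegative expected profit.
\end{itemize}
For infinite $\Theta_i$, we require IC and IR on a set of types of probability one, and restrict reports to that set.
\end{definition}

The \emph{network profit} $\Pi$ is the expected total surplus of the signed leases. The database's expected profit is therefore $\Pi-\sum_i\E U_i$. We compare three classes of feasible contracts.
\begin{itemize}
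\item \emph{Prepaid (Scheme I).} Payments do not depend on anything that happens after signing. This generalizes WSD-bearing-risk in \cite{lgh}.
\item \emph{Pass-through (Scheme II).} Payments may depend on later observations, but the database never pays out more than it collects.
\item \emph{DB-bearing-risk (Scheme III).} Payments may depend on later observations, and the database may lose money in some outcomes. The name comes from \cite{lgh}, where it refers to the special case of payment per unit used.
\end{itemize}

For Scheme III we need the following observations.

\begin{assumption}[Payoff Estimates]\label{as:est}
After a lease $e$, the database obtains a number $\hat w_{je}$ for each party $j$ of $e$. If $j$ was truthful and obedient, then $\hat w_{je}$ has mean $w_{je}$, evaluated at the actual states of both parties, whatever the partner reported or did.
\end{assumption}

If $j$ observes its own realized payoff from the lease, the database can simply ask for it, as in \cite{mezzetti}. In the contracts of Theorem~\ref{th:main}, the answer affects only the partner's payment, so a truthful answer is a weak best response. Section~\ref{sec:log} obtains the estimates from metering instead.

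\section{Integrated Reservation Solution}\label{sec:int}

Let $F=(F_e)$ give, for each lease, a function of the states of its two parties. Define
\[
N(F)=\E_\theta\Big[\max_{(X,a)}\sum_{e\in X}F_e\big((\theta_b,a_{be}),(\theta_s,a_{se})\big)\Big].
\]
An integrated operator knows all types and controls all plans. It earns $\FB=N(w)$, where $w=(w_e)$. Note that
\begin{equation}\label{eq:range}
0\le\FB\le 2KH .
\end{equation}
We fix an optimal assignment $(X^\circ(\theta),a^\circ(\theta))$ for each $\theta$.

\section{Decentralized Reservation -- Prepaid and Pass-Through Contracts}\label{sec:zero}

Consider one channel, one access period, one WSD and one licensee, with no hidden actions. The types $\theta_b,\theta_s$ are independent and uniform on $\{0,1,2\}$. The channel is free with probability $\theta_s/4$. Independently, the WSD has traffic with probability $\theta_b/4$. The usage bit $y$ equals $1$ when both events occur, and nobody observes anything after signing except $y$.

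Signing costs a party of type $k$ the amount $\kappa_k$, where $(\kappa_0,\kappa_1,\kappa_2)=(0,2,7)$. The WSD also earns $64y$. The expected surplus is
\[
w=4\theta_b\theta_s-\kappa_{\theta_b}-\kappa_{\theta_s}.
\]
It equals $2$ at $(2,2)$ and is nonpositive elsewhere.

\begin{theorem}\label{th:zero}
In this market $\FB=2/9$, but every feasible prepaid contract and every feasible pass-through contract has network profit zero.
\end{theorem}

To deter exaggeration, each party must lose enough when $y=0$. Usage does not reveal which of them exaggerated, so both must lose at once, and the database collects the money. It can return this money only by running a deficit in some other outcome, which Scheme II forbids.

\section{Decentralized Reservation -- Contracts under DB-Bearing-Risk}\label{sec:main}

\subsection{Contract Design}

\begin{definition}[Partner-Indexed Contract]
Party $i$ pays a fee $t_i(\theta_i)$ that depends on its report. For each lease $e$ with partner $j$, it receives $\beta_{ie}(\theta,o)\,\hat w_{je}$ from the database. Fees and slopes may have either sign. The contract has \emph{slope bound} $M$ if all $|\beta_{ie}|\le M$.
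\end{definition}

A licensee is thus paid according to how well its tenant fares, and a WSD according to the harm that it causes.

\subsection{Feasibility}

A deviation of party $i$ consists of a report $\theta_i'$ and a rule $\sigma=(\sigma_e)_e$. Here $\sigma_e$ maps the recommended plan for lease $e$ to an actual plan. By Assumption~\ref{as:market}(c), these deviations and their mixtures are the only ones.

Put $z_{ie}=x\beta_{ie}$. When the other parties are truthful and obedient, the expected utility before the fee is
\begin{equation}\label{eq:R}
R_i(\theta_i,\theta_i',\sigma)=\E_{\theta_{-i}}\sum_{o=(X,a)}\ \sum_{e\in X:\,i\in e}\big[x\,w_{ie}+z_{ie}\,w_{je}\big].
\end{equation}
In \eqref{eq:R}, $x$ and $z_{ie}$ are evaluated at $o$ and the reports $(\theta_i',\theta_{-i})$. The payoffs are evaluated at the states $(\theta_i,\sigma_e(a_{ie}))$ and $(\theta_j,a_{je})$.

Since $U_i(\theta_i)=R_i(\theta_i,\theta_i,\mathrm{id})-t_i(\theta_i)$, we may use the utilities as variables in place of the fees. A contract with slope bound $M$ is then feasible exactly when each $x(\cdot\,|\,\theta)$ is a distribution, $|z_{ie}|\le Mx$, and
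\begin{align}
U_i(\theta_i)-U_i(\theta_i')&\ge R_i(\theta_i,\theta_i',\sigma)-R_i(\theta_i',\theta_i',\mathrm{id}),\label{eq:ic}\\
U_i(\theta_i)&\ge0,\label{eq:ir}\\
\Pi&\ge\textstyle\sum_i\E U_i .\label{eq:bb}
\end{align}

\subsection{Efficiency}

Suppose first that all type spaces are finite. Maximizing $\Pi$ subject to these constraints is a linear program. It is feasible, because the database can sign nothing. Let $Z\in[0,\FB]$ be its value.

We describe the dual by Markov chains. Given rates $q_i(\theta_i',\theta_i,\sigma)\ge0$, define a generator on the states of party $i$ in lease $e$ by
\begin{multline}\label{eq:gen}
(L_i\varphi)(\theta_i',a)=\sum_{\theta_i,\sigma}q_i(\theta_i',\theta_i,\sigma)\\
\times\big[\varphi(\theta_i,\sigma_e(a))-\varphi(\theta_i',a)\big].
\end{multline}
The chain jumps from a state to one that impersonates it. For each lease, $L_b$ and $L_s$ act on different arguments and therefore commute.

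\begin{lemma}[Dual Representation]\label{le:dual}
There are $\delta\in(0,1]$ and rates $q_i$ such that
\begin{equation}\label{eq:growth}
\E_{f_i}[L_i\varphi]\le(1-\delta)\,\E_{f_i}[\varphi]
\end{equation}
for every $\varphi\ge0$ that depends only on the type, and such that $N(\Psi)=\delta Z$, where
\begin{multline}\label{eq:psi}
\Psi_e=w_e-L_bw_{be}-L_sw_{se}\\
+M\big(|L_bw_{se}|+|L_sw_{be}|\big).
\end{multline}
\end{lemma}

The last term of \eqref{eq:psi} is the contribution of partner indexing. It makes any chain of impersonations that changes the partner's payoff expensive in the dual.

Next, start the chains at the integrated solution. Run those of the WSDs for time $\ln(1/u)$ and those of the licensees for time $\ln(1/v)$. For $u,v\in(0,1]$, let
\[
\langle F\rangle(u,v)=\E_\theta\sum_{e\in X^\circ(\theta)}\exp\!\big(L_b\ln\tfrac1u+L_s\ln\tfrac1v\big)F_e ,
\]
where each summand is evaluated at the states given by $\theta$ and $a^\circ(\theta)$.

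\begin{lemma}[Contraction]\label{le:contr}
For every family $F$,
\[
\langle F\rangle(u,v)\le(uv)^{\delta-1}N(F).
\]
\end{lemma}

These two lemmas reduce the market to an inequality between two functions on the unit square.

\begin{lemma}[Two-Variable Inequality]\label{le:calc}
Let $\Phi_b,\Phi_s$ be $C^1$ functions on $(0,1]^2$, bounded by $C$ in absolute value, whose derivatives $u\partial_u$ and $v\partial_v$ are bounded. Put $D=v|\partial_v\Phi_b|+u|\partial_u\Phi_s|$. Suppose that, for some $\delta\in(0,1]$, $Z\ge0$ and $M>1$,
\begin{equation}\label{eq:pde}
\partial_u(u\Phi_b)+\partial_v(v\Phi_s)+MD\le\delta Z\,(uv)^{\delta-1}.
\end{equation}
Then, for every $\eta\in(0,\frac12]$,
\[
(\Phi_b+\Phi_s)(1,1)\le\frac{2+\eta}{1-\eta}\,Z+\frac{4(2Z+10C)}{\eta^2(M-1)} .
\]
\end{lemma}

We can now state the main result, for general type spaces.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:market} and~\ref{as:est}, for every $\eta\in(0,\frac12]$ there is a feasible partner-indexed contract with slope bound $57/\eta^3$ and network profit
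\[
\Pi\ \ge\ \tfrac12\FB-2\eta KH .
\]
In particular, every fraction of $\FB$ below $1/2$ is attainable under DB-bearing-risk.
\end{theorem}

\subsection{Removing the Database's Risk}\label{sec:log}

Theorem~\ref{th:zero} relies on an observation that both parties influence jointly. The next definition excludes this.

\begin{definition}[Attributable Log]
A lease has an attributable log if the database observes a sequence $y=(y_1,\dots,y_m)$ of finitely valued entries such that:
\begin{itemize}
\item[(a)] Each position has one of the two parties as its author. Given the earlier entries, the entry is drawn from a measurable kernel that depends only on the author's state.
\item[(b)] For each party $i$ there is a bounded measurable function $g_{ie}$ with $w_{ie}=\E\,g_{ie}(y,\theta_i,a_{ie})$ at all pairs of states.
\end{itemize}
\end{definition}

In Section~\ref{sec:stoch}, the log $(A_1,Y_1,\dots,A_T,Y_T)$ is attributable when the WSD's demand process and the licensee's activity process are independent given the types. To see this, fix both states. The event that the log begins with given entries is the intersection of an event about demand and an event about activity, each determined by one party's state. Conditional on those entries, the law of a party's own process therefore depends only on its own state. This gives (a). It also gives (b), with $g_{ie}$ the conditional expected payoff. At histories that a party's state rules out, its kernel and $g_{ie}$ can be set arbitrarily.

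\begin{theorem}\label{th:log}
Suppose Assumption~\ref{as:market} holds and every lease has an attributable log. Then for every $\eta\in(0,\frac12]$ there is a feasible contract with $\Pi\ge\frac12\FB-2\eta KH$ whose payments sum to zero in every outcome.
\end{theorem}

The constant in both theorems is the best possible.

\begin{proposition}[Tightness, from \cite{lqrw}]\label{pr:tight}
For every $\gamma>0$ there is a market satisfying the hypotheses of Theorems~\ref{th:main} and~\ref{th:log} in which $\FB>0$ and every feasible contract has $\Pi\le(\frac12+\gamma)\FB$.
\end{proposition}

\section{Numerical Example}\label{sec:num}

Return to the market of Section~\ref{sec:zero}, where Schemes I and II earn nothing. Let the lease be signed only if both parties report type $2$. A WSD that reports $2$ pays a fee of $3$, and a licensee that reports $2$ pays a fee of $2/3$. Other reports are free. If the lease is signed, the licensee receives the estimate $64y-7$ of the WSD's payoff.

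For either party, reporting $2$ gives expected utility $-3$, $-1$ or $0$ when its type is $0$, $1$ or $2$. Any other report gives $0$. The contract is therefore IC and IR, and it attains all of $\FB$. The database's expected profit is
\[
\tfrac13\cdot3+\tfrac13\cdot\tfrac23-\tfrac19\cdot9=\tfrac29 .
\]
When $y=1$, however, it pays out $57$ after collecting only $11/3$. Everyone in this example is risk neutral, so the advantage of DB-bearing-risk comes entirely from incentives.

\section{Conclusion}\label{sec:concl}

Under our assumptions, a database that bears risk gives a reservation market with two-sided adverse selection and moral hazard the same worst-case efficiency as a market with private values, namely one half. Without that risk, the market can collapse unless the database has better records than usage alone.

The results concern network profit with a database that breaks even. They do not describe the database's most profitable contract, and they establish one half as a supremum. Participation is voluntary only at the reporting stage, so a party can end a lease with a loss. Limited liability, reservations pooled across WSDs, and hidden actions by a party with several leases are not covered.

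\appendix

\subsection{Proof for Theorem~\ref{th:zero}}

Let $x(\theta)$ be the probability of signing, and let $P=\theta_b\theta_s/16$. Let $m_i^y(\theta)$ be the expected payment of party $i$ to the database, given the reports, signing and usage $y$. Put $\Delta_i=m_i^1-m_i^0$, $r_b=64$ and $r_s=0$. Messages sent after the lease change nothing below, because a misreporting party sees $y$ and can copy the messages of the type it reported.

Suppose type $k-1$ reports $k\in\{1,2\}$. Whenever the lease is signed, it saves $\kappa_k-\kappa_{k-1}$ compared with type $k$, and the usage probability falls by $P/k$. Put $c_0=0$ and $c_k=k(\kappa_k-\kappa_{k-1})$, so that $c_1=2$ and $c_2=10$. IC gives
\[
k[U_i(k-1)-U_i(k)]\ge\E\big[x\big(c_k-P(r_i-\Delta_i)\big)\,\big|\,\theta_i=k\big].
\]
The right side is zero for $k=0$. The left sides for $k=1,2$ sum to $U_i(0)+U_i(1)-2U_i(2)$, which is at most $3\E U_i$ by IR. Adding over both parties gives
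\begin{equation}\label{eq:rents}
\E U_b+\E U_s\ge\E[xQ]+\E[xP(m^1-m^0)],
\end{equation}
where $m^y=m_b^y+m_s^y$ and $Q=c_{\theta_b}+c_{\theta_s}-4\theta_b\theta_s$. Up to symmetry, $w$ and $Q$ take the values
\[
\begin{array}{c|cccccc}
\theta&2,2&2,1&1,1&2,0&1,0&0,0\\ \hline
w&2&-1&0&-7&-2&0\\
Q&4&4&0&10&2&0
\end{array}
\]
so $Q\ge2w$.

Let $\pi$ be the database's expected profit. In Scheme I, $m^1=m^0$ and $\pi\ge0$. In Scheme II, all total payments are nonnegative and $P\le1/4$, so
\[
\pi+\E[xP(m^1-m^0)]\ge\E\big[x\big((1-2P)m^0+2Pm^1\big)\big]\ge0 .
\]
In both cases \eqref{eq:rents} gives
\[
\Pi=\pi+\E U_b+\E U_s\ge\E[xQ]\ge2\Pi .
\]
Feasibility implies $\Pi\ge0$, so $\Pi=0$. \qed

\subsection{Proof for Lemma~\ref{le:dual}}

Attach multipliers $\lambda_i(\theta_i,\theta_i',\sigma)$, $\mu_i(\theta_i)$ and $\alpha$, all nonnegative, to \eqref{eq:ic}, \eqref{eq:ir} and \eqref{eq:bb}. By linear programming duality, they can be chosen so that $Z$ is the maximum of the Lagrangian over all distributions $x$, all $z$ with $|z_{ie}|\le Mx$, and all real $U$.

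This maximum is finite, so the coefficient of each $U_i(\theta_i)$ vanishes:
\[
\sum_{\theta_i',\sigma}\big[\lambda_i(\theta_i,\theta_i',\sigma)-\lambda_i(\theta_i',\theta_i,\sigma)\big]=\alpha f_i(\theta_i)-\mu_i(\theta_i).
\]
Set
\[
\delta=\frac1{1+\alpha},\qquad q_i(\theta_i',\theta_i,\sigma)=\frac{\delta\,\lambda_i(\theta_i,\theta_i',\sigma)}{f_i(\theta_i')}.
\]
For $\varphi\ge0$ depending only on the type, we get
\[
\E_{f_i}[L_i\varphi]=\delta\sum_{\theta_i}\big(\alpha f_i(\theta_i)-\mu_i(\theta_i)\big)\varphi(\theta_i)\le(1-\delta)\E_{f_i}[\varphi].
\]
This is \eqref{eq:growth}.

By \eqref{eq:R} and \eqref{eq:gen}, the $\lambda_i$-weighted sum of the right sides of \eqref{eq:ic} is
\[
\frac1\delta\,\E_\theta\sum_o\sum_{e\in X:\,i\in e}\big[x\,L_iw_{ie}+z_{ie}\,L_iw_{je}\big],
\]
evaluated at the reported types and recommended plans. Hence $\delta$ times the Lagrangian equals
\begin{multline*}
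\E_\theta\sum_o\sum_{e\in X}\big[x\,(w_e-L_bw_{be}-L_sw_{se})\\
-z_{be}L_bw_{se}-z_{se}L_sw_{be}\big].
\end{multline*}
Maximizing over $z$ turns the bracket into $x\Psi_e$. Maximizing over $x$ then gives $N(\Psi)$. \qed

\subsection{Proof for Lemma~\ref{le:contr}}

Put $\tau_i=\ln(1/u)$ for WSDs and $\tau_i=\ln(1/v)$ for licensees, and let $p_i=\exp(-(1-\delta)\tau_i)$.

Independently for each party, draw $\theta_i^0\sim f_i$ and run the type chain with rates $q_i$ for time $\tau_i$. Each jump carries a label $\sigma$, and may leave the type unchanged. Let $\theta_i^1$ be the final type and $\bar\sigma_i$ the composition of the labels, applied in order of occurrence. The rates do not depend on the lease or the plan. So for every $e$ and $a$, the pair $(\theta_i^1,\bar\sigma_{ie}(a))$ is the final state of the chain \eqref{eq:gen} started at $(\theta_i^0,a)$.

Let $\nu_i$ be the law of $\theta_i^1$. For $\varphi\ge0$, applying \eqref{eq:growth} to $\exp(\tau L_i)\varphi$ shows that $\E_{f_i}[\exp(\tau L_i)\varphi]$ grows at exponential rate at most $1-\delta$. Therefore $p_i\nu_i\le f_i$.

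Independently of everything else, call party $i$ \emph{active} with probability $p_i$. If it is active, set $\theta_i=\theta_i^1$. Otherwise, draw $\theta_i$ from $(f_i-p_i\nu_i)/(1-p_i)$. The $\theta_i$ are then independent with laws $f_i$.

Form an assignment by keeping the leases of $X^\circ(\theta^0)$ whose two parties are both active, with the plans $\bar\sigma_{ie}(a^\circ_{ie}(\theta^0))$. It is allowed because $\mathcal X$ is downward closed. Its expected $F$-value at the types $\theta$ is therefore at most $N(F)$.

Each lease is kept with probability $(uv)^{1-\delta}$, independently of $\theta^0$ and of the chains. So the same expected value equals $(uv)^{1-\delta}\langle F\rangle(u,v)$. \qed

\subsection{Proof for Lemma~\ref{le:calc}}

Let $\Phi=\Phi_b+\Phi_s$ and $G=\Phi+u\partial_u\Phi+v\partial_v\Phi$. Then
\[
G=\partial_u(u\Phi_b)+\partial_v(v\Phi_s)+v\partial_v\Phi_b+u\partial_u\Phi_s ,
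\]
so \eqref{eq:pde} implies
\begin{equation}\label{eq:G}
G+(M-1)D\le\delta Z(uv)^{\delta-1}.
\end{equation}
All double integrals below are over the unit square. The boundedness assumptions justify each integration by parts.

\emph{Step 1: The cross effects are small.} Let $I=\iint(u+v)D$. Integration by parts gives
\begin{multline*}
\iint(u+v)G=\int_0^1(1+v)\Phi(1,v)\dd v\\
+\int_0^1(1+u)\Phi(u,1)\dd u-2\iint(u+v)\Phi .
\end{multline*}
Since $|\Phi|\le2C$, this is at least $-10C$. Also,
\[
\delta\iint(u+v)(uv)^{\delta-1}=\frac2{1+\delta}\le2 .
\]
Multiplying \eqref{eq:G} by $u+v$ and integrating therefore gives
\begin{equation}\label{eq:I}
I\le\frac{2Z+10C}{M-1}.
\end{equation}

\emph{Step 2: Move a short way along the diagonal.} By \eqref{eq:G}, the derivative of $\rho\,\Phi(\rho,\rho)$ is $G(\rho,\rho)\le Z\rho^{-2}$. Hence, for $\rho\in[1-\eta,1]$,
\begin{equation}\label{eq:diag}
\Phi(1,1)\le\rho\,\Phi(\rho,\rho)+\frac{\eta}{1-\eta}Z .
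\end{equation}

\emph{Step 3: Integrate over a band near $u+v=1$.} Let $h$ be the symmetric triangular probability density on $[1-\eta,1]$. It vanishes outside this interval, and $|h'|\le4/\eta^2$. Integrating by parts in $u$ gives
\begin{equation}\label{eq:band}
\iint h(u+v)\,\partial_u(u\Phi_b)=-\iint h'(u+v)\,u\,\Phi_b(u,v).
\end{equation}

On the right, replace $\Phi_b(u,v)$ by $\Phi_b(u,v_0)$, where $v_0=\max\{u,\frac12\}$. We have $-\int_0^1h'(u+v)\dd v=h(u)$, and $v_0=u$ wherever $h(u)>0$. So the replacement yields
\[
\int h(\rho)\,\rho\,\Phi_b(\rho,\rho)\dd\rho .
\]
To bound the error, use $v_0\ge\frac12$:
\begin{align*}
&\int_0^1|\Phi_b(u,v)-\Phi_b(u,v_0)|\dd v\\
&\quad\le\int_0^{v_0}v|\partial_v\Phi_b|\dd v+\int_{v_0}^1(1-v)|\partial_v\Phi_b|\dd v\\
&\quad\le\int_0^1D(u,v)\dd v .
\end{align*}
The replacement thus changes \eqref{eq:band} by at most $(4/\eta^2)\iint uD$. The same argument applies to $\Phi_s$ with $u$ and $v$ exchanged, with error at most $(4/\eta^2)\iint vD$.

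Add the two estimates and use \eqref{eq:pde} with $MD\ge0$. This gives
\[
\int h(\rho)\rho\,\Phi(\rho,\rho)\dd\rho\le\frac{4I}{\eta^2}+\delta Z\iint h(u+v)(uv)^{\delta-1}.
\]
The substitution $(u,v)=(\rho t,\rho(1-t))$ and the beta integral show that
\[
\delta\iint h(u+v)(uv)^{\delta-1}=\frac{2\,\Gamma(1+\delta)^2}{\Gamma(1+2\delta)}\int h(\rho)\rho^{2\delta-1}\dd\rho .
\]
By log-convexity, $\Gamma(1+\delta)^2\le\Gamma(1)\Gamma(1+2\delta)$. The last integral is at most $1/(1-\eta)$. Hence
\[
\int h(\rho)\rho\,\Phi(\rho,\rho)\dd\rho\le\frac{4I}{\eta^2}+\frac{2Z}{1-\eta}.
\]
Average \eqref{eq:diag} with respect to $h$, and insert this bound and \eqref{eq:I}. \qed

\subsection{Proof for Theorem~\ref{th:main}}

Set $M=57/\eta^3$ and $C=KH$.

\emph{Finite types.} Let $\Phi_b=\langle(w_{be})_e\rangle$ and $\Phi_s=\langle(w_{se})_e\rangle$. Both are bounded by $C$, and their sum at $(1,1)$ is $\FB$. For any family $F$,
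\[
u\partial_u\langle F\rangle=-\langle L_bF\rangle,\qquad v\partial_v\langle F\rangle=-\langle L_sF\rangle,
\]
and these functions are bounded. Moreover, $|\langle F\rangle|\le\langle|F|\rangle$. So the left side of \eqref{eq:pde} is at most $\langle\Psi\rangle$, and Lemmas~\ref{le:dual} and~\ref{le:contr} give \eqref{eq:pde}.

By \eqref{eq:range}, $2Z+10C\le14C$. Also $M-1\ge56/\eta^3$. Lemma~\ref{le:calc} therefore gives
\[
\FB\le\frac{2+\eta}{1-\eta}Z+\eta C .
\]
Since $\frac12-\frac{3\eta}4\le\frac{1-\eta}{2+\eta}\le\frac12$ and $\FB\le2C$, we conclude that
\[
Z\ge\Big(\frac12-\frac{3\eta}4\Big)\FB-\frac{\eta C}2\ge\frac12\FB-2\eta C .
\]

\emph{Compact types.} For each $n$, partition each $\Theta_i$ into finitely many Borel cells of diameter at most $1/n$. Discard null cells, and move the mass of each remaining cell to one of its points. By uniform continuity, the integrated profits of these finite markets converge to $\FB$.

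Apply the finite case, and extend its solution $(x^n,z^n,t^n)$ to be constant on cells. Write $R_i^n$ and $U_i^n$ for the resulting quantities in the original market. Because $M$ does not depend on $n$, the constraints \eqref{eq:ic}--\eqref{eq:bb} and the profit bound hold there, outside the discarded cells, with errors that tend to zero uniformly.

The fees are uniformly bounded. Indeed, in each finite market $|R_i|\le(1+M)C$, so IC bounds the difference between any two fees of party $i$. Their mean is bounded because $0\le\E U_i\le2C$.

Pass to a subsequence along which $(x^n,z^n,t^n)$ converges weakly in $L^2$ to some $(x,z,t)$. The conditions that $x$ is a distribution and that $|z_{ie}|\le Mx$ are closed and convex. They therefore hold in the limit, everywhere after a change on a null set. Put $\beta_{ie}=z_{ie}/x$ where $x>0$, and $\beta_{ie}=0$ elsewhere.

Network profit and database profit are continuous linear functionals of $(x,z,t)$. So the profit bound and \eqref{eq:bb} hold in the limit. Likewise, $U_i^n$ converges weakly to $U_i$, and $U_i\ge0$ almost everywhere.

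It remains to check IC. Let
\[
V_i^n(\theta_i)=\max_{\theta_i',\sigma}\big[R_i^n(\theta_i,\theta_i',\sigma)-t_i^n(\theta_i')\big].
\]
These functions are uniformly bounded and equicontinuous. Along a further subsequence, they converge uniformly to a continuous function $V_i$. Approximate IC gives $V_i^n-U_i^n\to0$ in $L^\infty$, so $U_i=V_i$ almost everywhere.

For fixed $\theta_i$ and $\sigma$, weak convergence gives
\[
R_i(\theta_i,\theta_i',\sigma)-t_i(\theta_i')\le V_i(\theta_i)
\]
for almost every $\theta_i'$. Remove the exceptional reports for all $\sigma$ and for all $\theta_i$ in a countable dense set. By continuity in $\theta_i$, the inequality then holds for every $\theta_i$ and every remaining report. Finally, remove the null set on which $U_i\ne V_i$ or $U_i<0$. IC and IR hold exactly on what is left. \qed

\subsection{Proof for Theorem~\ref{th:log}}

Let $\hat w_{je}$ be $g_{je}$ evaluated at the log and at the reported type and recommended plan of $j$. By property (b), Assumption~\ref{as:est} holds. Take the contract given by Theorem~\ref{th:main}.

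Fix the reports, the assignment, and a lease $e$ between $i$ and $j$. Let $J_\ell(y_1,\dots,y_\ell)$ be the expectation of $\beta_{ie}\hat w_{je}$ when the remaining entries follow the kernels of the reported types and recommended plans. Then
\[
\beta_{ie}\hat w_{je}=J_0+S_{ie}+S'_{ie},
\]
where $S_{ie}$ sums the increments $J_\ell-J_{\ell-1}$ at the entries authored by $i$, and $S'_{ie}$ sums those authored by $j$.

By property (a), an increment has conditional mean zero whenever its author is truthful and obedient, whatever the other party does. So under any unilateral deviation by $i$, both $S'_{ie}$ and $S_{je}$ have mean zero.

Now make three changes. Delete $S'_{ie}$. Have $j$, rather than the database, pay $S_{ie}$ to $i$. Delete the terms $J_0$ due to $i$, and subtract from its fee their expected total given its report. Call the new fee $t_i'(\theta_i)$. These changes preserve each party's expected utility under every unilateral deviation. They also preserve the database's expected profit, which is now $\sum_i\E t_i'\ge0$.

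Finally, distribute $t_i'(\theta_i)-\E t_i'$ equally among the parties other than $i$. This amount has mean zero, and its recipients cannot influence it. The database is left with the constant $\sum_i\E t_i'$, which it returns in equal shares. IC and IR are preserved, and the payments sum to zero in every outcome. \qed

\subsection{Proof for Proposition~\ref{pr:tight}}

We use the following result of Liu \emph{et al.} \cite[Theorems 1.1 and 3.5 and Section 6]{lqrw}. For every $\gamma>0$ there are independent, finitely supported priors for a buyer's value and a seller's cost, with positive first-best gains from trade, such that no Bayesian incentive compatible, interim individually rational, ex ante weakly budget-balanced mechanism obtains more than a $\frac12+\gamma$ fraction of those gains.

Use these priors in a market with one lease, one plan per party, and deterministic payoffs $w_b=\theta_b$ and $w_s=-\theta_s$. Nothing is observed after signing. The empty log is attributable, and the reports supply the payoff estimates. Every feasible contract is a mechanism of the kind just described, so the bound applies. \qed

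\end{document}
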